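\documentclass[11pt]{article}
\usepackage{enumerate,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tod}{\overset{\mathcal{L}}{\rightarrow}}
\newcommand{\top@}{}
\newcommand{\bA}{\bm{A}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\hw}{\widehat{\bm{w}}}
\newcommand{\hx}{\widehat{\bm{x}}_s}
\newcommand{\ty}{\tilde{\bm{y}}_s}
\newcommand{\tth}{\tilde{\bm{\theta}}_s}

\title{\textbf{A short proof of the limit theorem for domain mean estimators subject to shape constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Survey estimates of domain means can be made to respect known linear inequalities by projecting them onto a cone. Oliva, Meyer and Opsomer (2018) state that the resulting estimator, once studentized, is asymptotically $\mathcal{N}(B,1)$, where $B=O(\sqrt{n/N})$ and $B$ vanishes if the inequalities are strict. A short, self-contained proof is given, for an arbitrary constraint matrix. It rests on one distance inequality and one exact identity, and makes no use of the polar cone. The statement needs a correction when an inequality is binding: $B$ is then random, and its bound holds in probability. An example with two domains shows that no bounded $B$, random or not, will do. The exact limit in the binding case is also identified.
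\end{abstract}

\section{Introduction}

Large surveys publish means for many domains, and some of these domains contain few sampled units. Something is often known about how the means compare. For instance, mean earnings may be expected to rise with education. An estimator that enforces such comparisons lets neighboring domains share information without leaving the design-based framework.

\citet{wu16} developed this idea for monotone domain means. \citet{oliva18} extended it to constraints $\bA\bm{\theta}\geq\bm{0}$ given by an irreducible matrix, and estimated the variance by linearizing on a set of constraints that the sample selects. A journal version appeared as \citet{oliva20}; all of our comments refer to the 2018 preprint. Later, \citet{xu21} proposed a variance estimator that mixes over several such sets, and \citet{liao24} treated small and empty domains.

The main result of \citet{oliva18} is their Theorem 3. It assumes that the limiting domain means $\bmu$ satisfy $\bA\bmu\geq\bm{0}$, and asserts for each domain $d$ that
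\begin{equation}\label{eq:printed}
\widehat{V}(\tilde{\theta}_{s_d,J})^{-1/2}(\tilde{\theta}_{s_d}-\overline{y}_{U_d})\tod\mathcal{N}(B,1),\qquad B=O\big(\sqrt{n/N}\big),
\end{equation}
with $B=0$ when $\bA\bmu>\bm{0}$. Here $\tilde{\theta}_{s_d}$ is the constrained estimator of the population mean $\overline{y}_{U_d}$, and $J$ is the selected set. Their argument is the only one we know. It passes to the polar cone and uses four lemmas, a reduction to linearly independent edges, an analysis of the optimality conditions in three cases, and a moment theorem of \citet{fuller96}.

This paper gives a proof that works directly with the constraint cone. First, projection cannot move the estimate away from $\bmu$, so a constraint that is strict at $\bmu$ is rarely selected. Second, imposing any of the other constraints as equalities leaves $\bmu$ fixed, whatever the weights. This yields an exact formula for the estimator, from which both its expansion and the limit of its variance estimator can be read off. Linear dependence among the constraints plays no role, and irreducibility is not needed.

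One part of Equation \ref{eq:printed} cannot be proved as printed, because it is false. For illustration, take two ordered domains whose population means are equal. The estimate for the first domain is the smaller of its direct estimate and the pooled estimate. If these two have the same variance, the studentized estimator tends to the minimum of two correlated standard normal variables, which is not normal. We therefore prove Equation \ref{eq:printed} with $O_p$ in place of $O$, and we show that this change cannot be avoided. When $\bA\bmu>\bm{0}$ the conclusion is exactly the printed one.

Our tools are classical. The distance inequality is a basic property of convex projections, familiar in order restricted inference \citep{robertson88}. The variance bound in Lemma \ref{lem:design} is standard and also appears in \citet{oliva18}, from whom we keep the idea of considering each possible set $J$ separately. Non-normal limits on the boundary go back to \citet{chernoff54}, \citet{geyer94} and \citet{andrews99}. Recently, \citet{freyberger26} have used them for projection estimators, and \citet{lee26} have decomposed them over the faces of the cone. What is offered here is the short route to the survey theorem, together with its correction.

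Section \ref{sec:constrained} defines the estimator and its variance estimator. Section \ref{sec:properties} lists the assumptions and states the limit theorem. Section \ref{sec:boundary}, on which that theorem does not depend, gives the counterexample and the exact limit under binding constraints. Section \ref{sec:conclusions} concludes, and the proofs are in Appendix \ref{sec:appendix}.

\section{Constrained estimator for domain means}\label{sec:constrained}

\subsection{Notation and preliminaries}

A population $U$ of size $N$ is split into domains $U_1,\dots,U_D$, with sizes $N_i$ and with means $\overline{\bm{y}}_U=(\overline{y}_{U_1},\dots,\overline{y}_{U_D})^\top$ for a study variable $y$. A sample $s$ of size $n$ is drawn with inclusion probabilities $\pi_k$ and $\pi_{kl}$, where $\pi_{kk}=\pi_k$. Write $\Delta_{kl}=\pi_{kl}-\pi_k\pi_l$. Limits are taken as $N\to\infty$, and the index $N$ is suppressed. Let
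\begin{equation*}
\widehat{t}_i=\sum_{k\in s\cap U_i}\frac{y_k}{\pi_k},\qquad
\widehat{N}_i=\sum_{k\in s\cap U_i}\frac{1}{\pi_k},\qquad
\tilde{y}_{s_i}=\frac{\widehat{t}_i}{\widehat{N}_i},\qquad
\widehat{w}_i=\frac{\widehat{N}_i}{N}.
\end{equation*}
The H\'ajek estimators $\tilde{y}_{s_i}$ form the vector $\ty$, and the weights $\widehat{w}_i$ form $\hw$.

For positive weights $\bw$, let $\|\bv\|_{\bw}^2=\sum_i w_iv_i^2$, and let $\Pi_{\bw}(\bv|C)$ be the point of a closed convex set $C$ that is nearest to $\bv$ in this norm. For $\bm{u}\in C$, the vectors from $\Pi_{\bw}(\bv|C)$ to $\bv$ and to $\bm{u}$ have a non-positive inner product. Hence
\begin{equation}\label{eq:contract}
\|\Pi_{\bw}(\bv|C)-\bm{u}\|_{\bw}\leq\|\bv-\bm{u}\|_{\bw}\qquad\text{for all }\bm{u}\in C.
\end{equation}
The Euclidean norm is $\|\cdot\|$, and $\bm{e}_d$ is the $d$-th coordinate vector.

\subsection{The estimator}

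Let $\bA$ be any fixed $m\times D$ matrix, with rows $\ba_1^\top,\dots,\ba_m^\top$. The constrained estimator is
\begin{equation*}
\tth=\Pi_{\hw}(\ty|\Omega),\qquad \Omega=\{\bm{\theta}:\bA\bm{\theta}\geq\bm{0}\}.
\end{equation*}
\citet{oliva18} scale the weights to sum to one, which gives the same projection. For $K\subseteq\{1,\dots,m\}$, define
\begin{equation*}
L_K=\{\bm{\theta}:\ba_j^\top\bm{\theta}=0\text{ for all }j\in K\},\qquad
\tilde{\bm{\theta}}_{s,K}=\Pi_{\hw}(\ty|L_K).
\end{equation*}
This is also the vector $\tilde{\bm{\theta}}_{s,K}$ of \citet{oliva18}, who obtain it by subtracting from $\ty$ its projection onto the orthogonal complement of $L_K$.

Call a set $J$ \textsl{admissible} if $\tth=\tilde{\bm{\theta}}_{s,J}$. Since a local minimum of a convex problem is global, dropping constraints that are strict at a projection does not change that projection. Thus $\{j:\ba_j^\top\tth=0\}$ is always admissible. Every set in the class $\tilde{\mathcal{G}}_s$ of \citet{oliva18} is admissible as well, by the definition of that class. From now on, $J$ is an admissible set chosen from the sample by an arbitrary rule, while $K$ denotes a fixed set.

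\subsection{Variance estimation of $\tilde{\theta}_{s_d}$}

Fix a domain $d$, and define $\bq_K(\bw)$ by requiring that $\bq_K(\bw)^\top\bv$ be the $d$-th entry of $\Pi_{\bw}(\bv|L_K)$. If the columns of $\bm{H}$ are a basis of $L_K$ and $\bm{W}=\text{diag}(\bw)$, the projection matrix is $\bm{H}(\bm{H}^\top\bm{W}\bm{H})^{-1}\bm{H}^\top\bm{W}$; it is zero if $L_K=\{\bm{0}\}$. So $\bq_K$ is smooth in $\bw$, and $\tilde{\theta}_{s_d,K}=\bq_K(\hw)^\top\ty$ is a smooth function of the $\widehat{t}_i$ and $\widehat{N}_i$. Its linearization variance estimator \citep{sarndal92} is
\begin{equation*}
\widehat{V}(\tilde{\theta}_{s_d,K})=\sum_{k,l\in s}\frac{\Delta_{kl}}{\pi_{kl}}\frac{\widehat{u}_k}{\pi_k}\frac{\widehat{u}_l}{\pi_l},\qquad
\widehat{u}_k=y_k\frac{\partial\tilde{\theta}_{s_d,K}}{\partial\widehat{t}_i}+\frac{\partial\tilde{\theta}_{s_d,K}}{\partial\widehat{N}_i}\quad\text{for }k\in U_i,
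\end{equation*}
with the derivatives evaluated at the estimated totals. Put
\begin{equation*}
T_K=\widehat{V}(\tilde{\theta}_{s_d,K})^{-1/2}(\tilde{\theta}_{s_d,K}-\overline{y}_{U_d}).
\end{equation*}
The statistic in Equation \ref{eq:printed} is then $T_J$.

We set $T_K=0$ when the variance estimate is not positive, since the formula has no meaning there. This convention matters in the limit only if $K$ is \textsl{degenerate}, that is, if $\theta_d=0$ throughout $L_K$. In that case $\bq_K$ and $T_K$ are identically zero. For all other sets, $\bq_K(\bw)\neq\bm{0}$ for every $\bw$. Order constraints have no degenerate sets, because each $L_K$ contains the constant vectors.

\section{Properties of the constrained estimator}\label{sec:properties}

\subsection{Assumptions}

We work under the conditions of \citet{oliva18}, with their numbering.
\begin{itemize}
\item[A1.] $D$ does not depend on $N$.
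\item[A2.] $N^{-1}\sum_{k\in U}y_k^4=O(1)$.
\item[A3.] For fixed vectors $\bmu$ and $\bm{r}>\bm{0}$, both $\overline{y}_{U_i}-\mu_i$ and $N_i/N-r_i$ are $O(N^{-1/2})$ for each $i$.
\item[A4.] The size $n$ is not random, and $n/N$ has a limit in $(0,1)$. For some $\epsilon>0$, each sample has at least $\epsilon n/D$ units in each domain.
\item[A5.] For some $\lambda,\lambda^*>0$, all $\pi_k\geq\lambda$ and all $\pi_{kl}\geq\lambda^*$. Also, $n\max_{k\neq l}|\Delta_{kl}|=O(1)$.
\end{itemize}
For the last condition, let $\bx_k=\bm{e}_i(y_k-\mu_i)/r_i$ for $k\in U_i$. Let $\overline{\bx}_U$ be the population mean of these vectors, and let $\hx=N^{-1}\sum_{k\in s}\bx_k/\pi_k$ be its Horvitz-Thompson estimator. Define
\begin{equation*}
\bm{X}=\sqrt{n}(\hx-\overline{\bx}_U),\qquad \bS=\text{var}(\bm{X}),\qquad
\widehat{\bS}=\frac{n}{N^2}\sum_{k,l\in s}\frac{\Delta_{kl}}{\pi_{kl}}\frac{\bx_k\bx_l^\top}{\pi_k\pi_l}.
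\end{equation*}
\begin{itemize}
\item[A6.] $\bS$ is positive definite, uniformly for large $N$. Moreover, $\bS^{-1/2}\bm{X}\tod\mathcal{N}(\bm{0},\bm{I}_D)$ and $\widehat{\bS}-\bS=o_p(1)$.
\end{itemize}

Assumption A6 calls for two comments. \citet{oliva18} impose it on every vector of variables with finite fourth moment, whereas we need it for the single vector $\bx$. Also, we take their requirement of positive definiteness to mean that the eigenvalues of $\bS$ stay away from zero. Their proof uses it in this sense, when it treats the reciprocal of $n$ times a linearized variance as bounded.

\subsection{Main results}

Assumptions A1--A6 are in force from now on. Suppose that $\bA\bmu\geq\bm{0}$, and let
\begin{equation*}
J_\mu=\{j:\ba_j^\top\bmu=0\}
\end{equation*}
be the set of \textsl{binding} constraints. Theorem \ref{theo:select} says that the sample seldom selects any other constraint. It is the case $\bA\bmu\geq\bm{0}$ of Theorem 2 of \citet{oliva18}, which is the only case that their main result uses.

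\begin{theorem}\label{theo:select}
With probability $1-O(n^{-1})$, we have $\ba_j^\top\tth>0$ for all $j\notin J_\mu$. On this event, every admissible set is contained in $J_\mu$.
\end{theorem}

Next we consider a fixed set of binding constraints. Write $\bq_K$ for $\bq_K(\bm{r})$, and let
\begin{equation*}
\bm{h}=\sqrt{n}(\overline{\bm{y}}_U-\bmu),\qquad \sigma_K^2=\bq_K^\top\bS\bq_K,\qquad b_K=\frac{\bq_K^\top\bm{h}-h_d}{\sigma_K}.
\end{equation*}
The non-random number $b_K$ is the standardized bias caused by imposing the equalities in $K$ on the finite population means. Theorem \ref{theo:fixed} shows that Equation \ref{eq:printed} holds literally for a fixed set.

\begin{theorem}\label{theo:fixed}
Let $K\subseteq J_\mu$ be fixed and not degenerate. Then $n\widehat{V}(\tilde{\theta}_{s_d,K})=\sigma_K^2+o_p(1)$, and
\begin{equation*}
T_K-b_K=\frac{\bq_K^\top\bm{X}}{\sigma_K}+o_p(1)\tod\mathcal{N}(0,1),
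\end{equation*}
where $b_K=O(\sqrt{n/N})$ and $b_\emptyset=0$.
\end{theorem}

The main result concerns the set chosen by the sample.

\begin{theorem}\label{theo:main}
Suppose that $\bA\bmu\geq\bm{0}$, and let $J$ be any admissible set, such as any $J\in\tilde{\mathcal{G}}_s$. Then, for each domain $d$,
\begin{equation*}
\widehat{V}(\tilde{\theta}_{s_d,J})^{-1/2}(\tilde{\theta}_{s_d}-\overline{y}_{U_d})-B\tod\mathcal{N}(0,1),
\end{equation*}
where $B=O_p(\sqrt{n/N})$. The term $B$ is zero when $\bA\bmu>\bm{0}$. More generally, it is zero when no binding constraint involves domain $d$, that is, when $\ba_j^\top\bm{e}_d=0$ for all $j\in J_\mu$.
\end{theorem}

The last assertion is stronger than the original one, since it allows ties among the other domains. When a binding constraint does involve $d$, the theorem should be read with care. By Assumption A4, the order $\sqrt{n/N}$ is the same as the order $1$, both here and in Equation \ref{eq:printed}. Further, $B$ is not independent of the normal term. The bound therefore says that $T_J$ is bounded in probability, and it does not by itself guarantee the coverage of a Wald interval. The next section shows that the bound cannot be made deterministic, and gives the actual limit.

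\section{Behavior under binding constraints}\label{sec:boundary}

\subsection{Counterexample to a bounded bias term}

The symbol $B$ in Equation \ref{eq:printed} could denote a constant, a bounded sequence of constants, or a bounded function of the sample, as it does in the original proof. Theorem \ref{theo:counter} excludes all three readings. It places no restriction on the design beyond A1--A6.

\begin{theorem}\label{theo:counter}
Let $D=2$, $\bA=(-1,1)$, $d=1$ and $\overline{\bm{y}}_U=\bmu=\bm{0}$. After $y$ is multiplied on $U_2$ by a suitable positive constant, which preserves A1--A6, we have along a subsequence that
\begin{equation*}
T_J\tod\min(Z_1,Z_2),
\end{equation*}
where $Z_1,Z_2$ are jointly normal, each $\mathcal{N}(0,1)$, with correlation $\rho\in(-1,1)$. Consequently, no sequence $B$ that is bounded by a constant, whether random or not, satisfies $T_J-B\tod\mathcal{N}(0,1)$.
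\end{theorem}

For a concrete case, let $N$ be a multiple of $4$ and $N_1=N_2=N/2$. Let $y_k=\pm1$ on $U_1$ and $y_k=\pm\sqrt{3}$ on $U_2$, with the two signs equally frequent in each domain. Fix $f\in(0,1)$, and draw a simple random sample of $\lfloor fN/2\rfloor$ units without replacement from each domain, independently. For large $N$, Assumptions A1--A5 hold, since $\pi_k\to f$, $\pi_{kl}\to f^2$ and $\Delta_{kl}=O(N^{-1})$ for $k\neq l$. The entries of $\hx$ are the two sample means, and $\bS\to2(1-f)\,\text{diag}(1,3)$. The estimator $\widehat{\bS}$ has the same limit in probability, because $y_k^2$ is constant in each domain and the sample means tend to zero. Finally, the standardized mean of a simple random sample is asymptotically normal if the values are bounded, their variance stays away from zero, and the numbers of sampled and unsampled units both diverge (\citealp{hajek60}; see \citealp[Theorem 1]{li17}). Thus A6 holds.

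In this example the direct and pooled estimators already have equal variances, so no rescaling or subsequence is needed, and $\rho=1/2$. The limit has mean $-1/\sqrt{2\pi}$ and variance $1-1/(2\pi)$, however small the sampling fraction $f$ is. Its square is $\chi_1^2$, a known property of such minima \citep{roberts66}. Two-sided Wald intervals therefore keep their nominal coverage in this particular case, but they miss more often on one side than on the other.

The example also locates the gap in the original argument. That argument infers, from the asymptotic normality of the centered statistic for each fixed $K$, that the one with index $J$ is asymptotically normal too. However, $J$ depends on these same statistics. Here every $b_K$ is zero and each $T_K$ tends to $\mathcal{N}(0,1)$, yet $J$ selects the smaller estimate.

\subsection{Limiting distribution}

The sequences $\bS$ and $\bm{h}$ are bounded, but A1--A6 do not force them to converge. Every subsequence has a further subsequence along which they do, so the following result describes all the possible limits of $T_J$. It is the studentized form of the classical limit on the tangent cone $\mathcal{T}=\{\bm{\theta}:\ba_j^\top\bm{\theta}\geq0\text{ for all }j\in J_\mu\}$.

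\begin{theorem}\label{theo:limit}
Suppose that $\bA\bmu\geq\bm{0}$, $\bS\to\bS_0$ and $\bm{h}\to\bm{h}_0$. Let $\bm{Y}\sim\mathcal{N}(\bm{h}_0,\bS_0)$, $\bm{\xi}=\Pi_{\bm{r}}(\bm{Y}|\mathcal{T})$ and $J^*=\{j\in J_\mu:\ba_j^\top\bm{\xi}=0\}$. Then, for any admissible choice of $J$,
\begin{equation*}
T_J\tod\frac{\xi_d-h_{0d}}{(\bq_{J^*}^\top\bS_0\bq_{J^*})^{1/2}},
\end{equation*}
where the ratio is taken as zero if $J^*$ is degenerate.
\end{theorem}

\section{Conclusions}\label{sec:conclusions}

The limit theorem for the constrained domain mean estimator follows from two observations: projection onto the cone cannot increase the distance to $\bmu$, and projection onto binding equalities leaves $\bmu$ fixed. These give the standard normal limit for each domain that no binding constraint involves, and a bias term bounded in probability for the other domains. For those other domains the limit need not be normal, and a deterministic bound on the bias term is not available in general.

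Theorem \ref{theo:limit} reduces the coverage of Wald intervals at a tie to a Gaussian calculation. It would be useful to know for which constraints and designs that coverage is at least nominal. Allowing the number of domains to grow with the sample is another natural extension.

\appendix

\section{Appendix}\label{sec:appendix}

We begin with one lemma about the design. This lemma and the three proofs after it make up the whole proof of the main result. The last two proofs belong to Section \ref{sec:boundary}. Directly from the definitions,
\begin{equation}\label{eq:hajek}
\widehat{x}_{s_i}=\frac{\widehat{t}_i-\mu_i\widehat{N}_i}{Nr_i},\qquad
\tilde{y}_{s_i}-\mu_i=\frac{r_i}{\widehat{w}_i}\,\widehat{x}_{s_i}.
\end{equation}

\begin{lemma}\label{lem:design}
Let $\zeta_k=1+\|\bx_k\|$. Under Assumptions A1--A5:
\begin{enumerate}[(i)]
\item $nN^{-2}\sum_{k,l\in U}|\Delta_{kl}|\zeta_k\zeta_l=O(1)$.
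\item The $\widehat{w}_i$ lie between two positive constants, and $\hw=\bm{r}+o_p(1)$.
\item $\bS=O(1)$, $\mathbb{E}\|\hx\|^2=O(n^{-1})$, and $\sqrt{n}\,\hx=\bm{X}+\bm{h}+o(1)$ with $\bm{h}=O(\sqrt{n/N})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Separate the terms with $k=l$, and use $(\sum\zeta_k)^2\leq N\sum\zeta_k^2$ for the rest. The quantity in (i) is then at most
\begin{equation*}
\Big(\frac{n}{N}+n\max_{k\neq l}|\Delta_{kl}|\Big)\frac{1}{N}\sum_{k\in U}\zeta_k^2,
\end{equation*}
which is bounded by A2 and A5. Hence, for any variable with $|v_k|\leq\zeta_k$, the Horvitz-Thompson mean has variance $N^{-2}\sum_{k,l\in U}\Delta_{kl}v_kv_l/(\pi_k\pi_l)=O(n^{-1})$. This applies to $\widehat{w}_i$ and to $\widehat{x}_{s_i}$. By A3, their expectations are $N_i/N=r_i+o(1)$ and
\begin{equation*}
\frac{N_i}{Nr_i}(\overline{y}_{U_i}-\mu_i)=\frac{h_i+o(1)}{\sqrt{n}},\qquad\text{with } h_i=O\big(\sqrt{n/N}\big).
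\end{equation*}
This gives (iii) and the limit in (ii). Lastly, $\epsilon n/(DN)\leq\widehat{w}_i\leq1/\lambda$ by A4 and A5.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:select}]
Since $\bmu\in\Omega$, Equation \ref{eq:contract} gives $\|\tth-\bmu\|_{\hw}\leq\|\ty-\bmu\|_{\hw}$. By Equation \ref{eq:hajek} and Lemma \ref{lem:design}, it follows that $\mathbb{E}\|\tth-\bmu\|^2=O(n^{-1})$. If $\ba_j^\top\tth=0$ for some $j\notin J_\mu$, then $\|\tth-\bmu\|\geq\ba_j^\top\bmu/\|\ba_j\|$, a positive constant. By Markov's inequality, this has probability $O(n^{-1})$ for each of the finitely many $j$. The second claim holds because $\tth\in L_J$ for every admissible $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:fixed}]
Since $\bmu\in L_K$, we have $\bq_K(\bw)^\top\bmu=\mu_d$ for every $\bw$. Let $\bm{g}(\bw)$ be the vector $\bq_K(\bw)$ with its $i$-th entry multiplied by $r_i/w_i$. Then $\bm{g}$ is smooth and $\bm{g}(\bm{r})=\bq_K$. By Equation \ref{eq:hajek},
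\begin{equation}\label{eq:identity}
\tilde{\theta}_{s_d,K}=\mu_d+\bm{g}(\hw)^\top\hx .
\end{equation}
Lemma \ref{lem:design} (ii)--(iii) now gives
\begin{equation}\label{eq:numerator}
\sqrt{n}(\tilde{\theta}_{s_d,K}-\overline{y}_{U_d})=\bq_K^\top\bm{X}+\bq_K^\top\bm{h}-h_d+o_p(1).
\end{equation}

Equation \ref{eq:identity} is an identity in the $\widehat{t}_i$ and $\widehat{N}_i$, so it may be differentiated. With $\partial_i=\partial/\partial w_i$, this gives
\begin{equation*}
N\widehat{u}_k=\bm{g}(\hw)^\top\bx_k+\partial_i\bm{g}(\hw)^\top\hx\qquad\text{for }k\in U_i .
\end{equation*}
Therefore $|N\widehat{u}_k-\bq_K^\top\bx_k|\leq\eta\zeta_k$ for all $k$, where $\eta=\|\bm{g}(\hw)-\bm{g}(\bm{r})\|+\max_i|\partial_i\bm{g}(\hw)^\top\hx|=o_p(1)$. Comparing the two double sums term by term, and using A5 and Lemma \ref{lem:design} (i),
\begin{equation*}
\big|n\widehat{V}(\tilde{\theta}_{s_d,K})-\bq_K^\top\widehat{\bS}\bq_K\big|
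\leq\frac{2\|\bq_K\|\eta+\eta^2}{\lambda^2\lambda^*}\cdot\frac{n}{N^2}\sum_{k,l\in U}|\Delta_{kl}|\zeta_k\zeta_l=o_p(1).
\end{equation*}
Hence $n\widehat{V}(\tilde{\theta}_{s_d,K})=\sigma_K^2+o_p(1)$ by A6.

Since $\bq_K\neq\bm{0}$, Assumption A6 also keeps $\sigma_K$ away from zero. So $b_K=O(\sqrt{n/N})$, and dividing Equation \ref{eq:numerator} by $[n\widehat{V}(\tilde{\theta}_{s_d,K})]^{1/2}$ gives the expansion of $T_K$. Its leading term is $\bm{c}^\top\bS^{-1/2}\bm{X}$, where $\bm{c}=\bS^{1/2}\bq_K/\sigma_K$ is a non-random unit vector. By A6, this term tends to $\mathcal{N}(0,1)$ along any subsequence on which $\bm{c}$ converges, and hence along the whole sequence by compactness. Finally, $\bq_\emptyset=\bm{e}_d$ gives $b_\emptyset=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Let $B=(T_J-T_\emptyset)1_{J\subseteq J_\mu}$. By Theorem \ref{theo:select}, $T_J-B=T_\emptyset$ with probability tending to one. By Theorem \ref{theo:fixed}, $T_\emptyset\tod\mathcal{N}(0,1)$. The same theorem, with $T_K=0$ for degenerate sets, gives
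\begin{equation*}
|B|\leq2\max_{K\subseteq J_\mu}|T_K|=O_p(1),
\end{equation*}
which is $O_p(\sqrt{n/N})$ by A4. Now suppose that $\ba_j^\top\bm{e}_d=0$ for all $j\in J_\mu$, as is the case when $J_\mu$ is empty. For $K\subseteq J_\mu$ we have $\bm{e}_d\in L_K$, so the residual of a projection onto $L_K$ has $d$-th entry zero. Thus $\bq_K(\bw)=\bm{e}_d$ for all $\bw$, so that $T_K=T_\emptyset$ and $B=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:counter}]
Pass to a subsequence on which $\bS$ converges to a matrix $(s_{ij})$, which is positive definite by A6. Here $\bq_\emptyset=(1,0)^\top$ and $\bq_{\{1\}}=(r_1,r_2)^\top$. Multiplying $y$ by $c>0$ on $U_2$ multiplies the second entry of $\bx_k$ by $c$, so A1--A6 still hold. After this change, $\sigma_\emptyset^2\to s_{11}$ and
\begin{equation*}
\sigma_{\{1\}}^2\to r_1^2s_{11}+2cr_1r_2s_{12}+c^2r_2^2s_{22}.
\end{equation*}
The right side is below $s_{11}$ at $c=0$ and is unbounded in $c$. Choose $c>0$ so that it equals $s_{11}$. By Theorem \ref{theo:fixed}, $n\widehat{V}(\tilde{\theta}_{s_1,J})=s_{11}+o_p(1)$, whichever set $J$ is selected.

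The two domains are pooled when $\tilde{y}_{s_1}>\tilde{y}_{s_2}$, and are left unchanged otherwise. Hence $\tilde{\theta}_{s_1}=\min(\tilde{\theta}_{s_1,\emptyset},\tilde{\theta}_{s_1,\{1\}})$. As $\bm{h}=\bm{0}$, Equation \ref{eq:numerator} and A6 give
\begin{equation*}
T_J=s_{11}^{-1/2}\min(X_1,\,r_1X_1+r_2X_2)+o_p(1)\tod\min(Z_1,Z_2).
\end{equation*}
The two linear forms are not proportional, so $|\rho|<1$.

Now $\min(Z_1,Z_2)\leq(Z_1+Z_2)/2$, which is $\mathcal{N}(0,\tau^2)$ with $\tau^2=(1+\rho)/2<1$. Suppose that $|B|\leq M$ and $T_J-B\tod\mathcal{N}(0,1)$. With $\Phi$ the standard normal distribution function, we have for every $t$, along the subsequence,
\begin{equation*}
1-\Phi(t+M)=\lim P(T_J-B\geq t+M)\leq\limsup P(T_J\geq t)\leq1-\Phi(t/\tau).
\end{equation*}
Thus $t/\tau\leq t+M$ for every $t$, which is false for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:limit}]
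Let $\bm{Y}_s=\sqrt{n}(\ty-\bmu)$. By Equation \ref{eq:hajek} and Lemma \ref{lem:design}, $\bm{Y}_s=\bm{X}+\bm{h}+o_p(1)$, so $(\bm{Y}_s,\hw)\tod(\bm{Y},\bm{r})$ by A6. On the event in Theorem \ref{theo:select}, we have $J\subseteq J_\mu$, and the constraints outside $J_\mu$ can be dropped. So $\tth$ is the projection of $\ty$ onto both $L_J$ and $\mathcal{T}$. The map $\bm{\theta}\mapsto\sqrt{n}(\bm{\theta}-\bmu)$ sends each of these sets onto itself. Hence, with probability tending to one,
\begin{equation}\label{eq:local}
\Pi_{\hw}(\bm{Y}_s|L_J)=\Pi_{\hw}(\bm{Y}_s|\mathcal{T}).
\end{equation}

The projection onto a closed convex cone is jointly continuous in $(\bv,\bw)$. Indeed, along a convergent sequence of arguments the projections are bounded, by Equation \ref{eq:contract} with $\bm{u}=\bm{0}$, and each of their limit points is the unique minimizer of the limiting problem. Let $\mathcal{O}$ be the open set of pairs $(\bv,\bw)$ at which distinct subspaces $L_K$, $K\subseteq J_\mu$, give distinct projections. Two different projection matrices agree only on a proper subspace, and $\bS_0$ is positive definite. So $(\bm{Y},\bm{r})\in\mathcal{O}$ almost surely, and $P((\bm{Y}_s,\hw)\in\mathcal{O})\to1$.

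On $\mathcal{O}$, exactly one of these subspaces gives the same projection as $\mathcal{T}$, namely the one defined by the constraints in $J_\mu$ that hold with equality at $\Pi_{\bw}(\bv|\mathcal{T})$. By continuity, this subspace is locally constant on $\mathcal{O}$. Equation \ref{eq:local} and the continuous mapping theorem then give $(\bm{Y}_s,L_J)\tod(\bm{Y},L_{J^*})$, where the second component takes finitely many values.

Both $T_K$ and $\bq_K$ depend on $K$ only through $L_K$. By Theorem \ref{theo:fixed},
\begin{equation*}
T_K=\frac{\bq_K^\top\bm{Y}_s-h_{0d}}{(\bq_K^\top\bS_0\bq_K)^{1/2}}+o_p(1)
\end{equation*}
for each non-degenerate $K\subseteq J_\mu$, while $T_K=0$ for the degenerate ones. Since $\bq_{J^*}^\top\bm{Y}=\xi_d$, the result follows.
\end{proof}

\end{document}
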